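\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sr}{\mathsf{r}}

\title{Six Private Costs Suffice:\\ Optimal Procurement from a Creator Union Is EXP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

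\begin{document}
\maketitle

\begin{abstract}
A platform that buys content from separate creators can find its payment-minimizing allocation by solving one convex program. Ai, Simchi-Levi and Xu ask whether the optimum can still be computed in polynomial time when the creators form a \emph{union}. We prove that it cannot, without any complexity assumption. Computing the optimal expected payment, or the allocation of an optimal mechanism at a given report, to an accuracy specified in binary is EXP-hard. This holds for linear data transferability and independent costs with log-concave distribution functions. It needs only \emph{six} private costs, which are identically distributed. The number of domains grows, but every other cost is known or confined to an exponentially short interval. In particular, screening one agent with linear utility over a polytope is intractable in a fixed dimension. The proof builds a market whose optimal information rents solve an exponentially large fractional vertex cover problem. The reduction uses exponentially fine relative accuracy, and we show that over a bounded polytope inverse-polynomial accuracy is achievable in polynomial time.
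\end{abstract}

\section{Introduction}\label{sec:intro}

Generative AI lets content from one domain meet demand in another. \citet{ai} study a platform that exploits this transferability while buying content from creators with private costs. They consider six combinations of market structure and objective, and solve five of them by a convex program. In the remaining one, which they call $\cM_3$, the platform minimizes its payment to a union that knows all of its members' costs. Their first open question is:

\begin{center}\emph{Can the optimal mechanism against a union be computed in polynomial time?}\end{center}

A union is one agent with a multi-dimensional type, and such problems are known to be \#P-hard \citep{ddt}. That result leaves two hopes. It concerns discrete distributions, whereas the procurement model assumes the regularity that makes one-dimensional screening easy. It also needs many private parameters, whereas economic theory usually studies a handful \citep{armstrong,rochet}. One might therefore expect a counterpart of the virtual costs of \citet{myerson} in each fixed dimension: a procedure that takes a regular prior, a linear technology and a report, and quickly returns the optimal allocation. So we also ask:

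\begin{center}\emph{Does screening become tractable when only a few regular costs are private?}\end{center}

The answer to both questions is no, and six private costs are enough.

\subsection{Our Contributions}

\paragraph{An unconditional lower bound for procurement from a union.}
We show that solving $\cM_3$ to an accuracy given in binary is $\EXP$-hard, with linear transferability and under all the distributional assumptions of \citet{ai} (Theorem~\ref{thm:main}). Since $\mathsf P\neq\EXP$, no polynomial-time algorithm exists. On the same instances, the optimal allocation against separate creators is the solution of one linear program.

\paragraph{Hardness in a fixed dimension.}
The hard instances have six i.i.d.\ private costs with a non-increasing density. The other domains have known, or almost known, costs and serve to describe the technology. To our knowledge, this is the first hardness result for a single agent with linear utility over an explicit polytope and a fixed number of private parameters. It concerns high accuracy: over a bounded polytope, discretization gives an additive approximation scheme (Proposition~\ref{prop:grid}).

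\paragraph{Information rents that solve covering problems.}
Given a circuit that describes a hypergraph with edges of size three, we build a six-dimensional market in which the rents of every near-optimal mechanism form a near-optimal fractional vertex cover (Theorem~\ref{thm:rents}). The hypergraph may have exponentially many vertices, while the market has polynomial size.

\subsection{Related Works}
Our work is related to the \emph{complexity of optimal mechanisms} \citep{ddt,chen,liu}, \emph{multi-dimensional screening} \citep{armstrong,rochet}, and the \emph{organization of suppliers} \citep{baron,mookherjee,ai}. Appendix~\ref{app:related} compares these results with ours and credits the tools that we borrow.

\section{Content Procurement from a Creator Union}\label{sec:model}

\subsection{A Model of Procurement with Data Transferability}

We use the model of \citet{ai}. There are $K$ domains with demands $d_k$. Producing $x_k$ units in domain $k$ costs $c_kx_k^{\rho_k}$, and $x_i$ units in domain $i$ let GenAI supply $\mu_{ik}x_i^{\gamma_{ik}}$ units in domain $k$, where $\mu_{ik}\ge0$. We need only the \emph{linear} case $\rho_k=\gamma_{ik}=1$. The union observes $c$, and the platform solves their Problem~(3):
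\begin{equation}\label{eq:union}
\begin{array}{rl}
\inf_{x,p}\ & \E_c[p(c)]\\
\text{s.t.}\ & x_k(c)+\sum_{i}\mu_{ik}x_i(c)\ge d_k\ \text{ and }\ x_k(c)\ge0\quad\text{for all }k,\\
& p(c)-c\cdot x(c)\ge p(\hat c)-c\cdot x(\hat c)\quad\text{(IC)},\\
& p(c)-c\cdot x(c)\ge0\quad\text{(IR)}.
\end{array}
\end{equation}
The constraints hold for all $c,\hat c$ in the support. A lottery can be replaced by its mean, so randomized mechanisms are covered. As in their Problem~(3), we do not add the monotonicity condition that they call validity. A feasible mechanism is \emph{$\epsilon$-optimal} if its expected payment is within $\epsilon$ of the infimum. Numbers are rational and written in binary, and $|\cdot|$ is the $\ell_1$ norm.

The following collects their Assumptions 2.1--2.3.

\begin{assumption}[Regular costs]\label{ass:reg}
The costs are independent. Each $c_k$ lies in a bounded interval, on which its density $f_k$ is bounded away from zero and its distribution function $F_k$ is log-concave.
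\end{assumption}

\begin{definition}[Six-cost instances]
A \emph{six-cost instance} of Problem~\eqref{eq:union} has independent costs. The costs $c_1,\dots,c_6$ share a positive, non-increasing density with two linear pieces on an interval of length one. Every other cost is uniform on an interval of length at most $2^{-K}$.
\end{definition}

A non-increasing density has a concave distribution function, so these instances satisfy Assumption~\ref{ass:reg}.

\subsection{The Hardness of Mechanism $\cM_3$}

\begin{theorem}\label{thm:main}
The following tasks are $\EXP$-hard on six-cost instances, when $\epsilon_0>0$ is given in binary.
\begin{enumerate}[nosep,label=(\roman*)]
\item Compute the optimal expected payment to within $\epsilon_0$. The reduction makes two calls.
\item Evaluate an $\epsilon_0$-optimal mechanism of the algorithm's choice: given a report $\hat c$, output $x_1(\hat c),\dots,x_6(\hat c)$ to within $\epsilon_0$. The reduction evaluates one mechanism at three reports.
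\end{enumerate}
Both statements also hold when $c_7,\dots,c_K$ are known exactly.
\end{theorem}

The time hierarchy theorem turns this into an unconditional bound.

\begin{corollary}
There is a constant $a>0$ such that neither task has a deterministic algorithm with running time $O(2^{\ell^a})$ on inputs of length $\ell$.
\end{corollary}

The difficulty is caused by the union together with the payment objective. Against separate creators, the optimal allocation minimizes $\sum_k(\hat c_k+F_k(\hat c_k)/f_k(\hat c_k))x_k$ subject to the demand constraints. A welfare-maximizing platform facing the union minimizes $\hat c\cdot x$ instead \citep{ai}. Each is one linear program on our instances.

\subsection{Screening over a Polytope}\label{sec:poly}

The proof works in a more flexible model.

\begin{definition}[Polytope markets]
A \emph{polytope market} of dimension $D$ consists of a nonempty polytope $Q\subseteq[0,B]^n$ given by inequalities, with $B\ge1$, a known cost vector $h\ge0$ with $h_1=\dots=h_D=0$, and a prior on $c\in[0,1]^D$. Write $y$ for the first $D$ coordinates of a plan $z\in Q$. A mechanism assigns a plan $z(c)$ and a \emph{net price} $p(c)$ such that, for all $c,c'\in[0,1]^D$,
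\[
u(c):=p(c)-c\cdot y(c)\ \ge\ \max\{0,\ p(c')-c\cdot y(c')\}.
\]
The platform also reimburses the known cost, so the mechanism costs $\E[p(c)+h\cdot z(c)]$. The infimum is denoted by $\OPT$.
\end{definition}

Let $\mathcal F_q$ be the prior on $[0,1]^6$ with i.i.d.\ coordinates, each equal to $0$ with probability $1-q$ and otherwise drawn from the density
\[
g(c)=(5-4c)/3 .
\]
The next lemma expresses the polytope by demand constraints and smooths the atom.

\begin{lemma}\label{lem:transfer}
Given a polytope market with prior $\mathcal F_q$ and $\epsilon_0\in(0,1)$, one can compute in polynomial time a six-cost instance, a number $C$ and a report $\hat c^{\,0}$ with the following properties.
\begin{enumerate}[nosep,label=(\roman*)]
\item The optimal payment of the instance is within $\epsilon_0$ of $C+\OPT$.
\item For each $\epsilon_0$-optimal mechanism of the instance, with rent function $\hat u$, the market has a $3\epsilon_0$-optimal mechanism whose rent satisfies $|u(c)-\hat u(\hat c^{\,0}+(c,0))|\le\epsilon_0$ for all $c\in[0,1/2]^6$.
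\end{enumerate}
The same holds with $c_7,\dots,c_K$ known exactly.
\end{lemma}

In this model it is also easy to see why the reduction needs high accuracy.

\begin{proposition}\label{prop:grid}
Fix $D$, and suppose that the costs are independent with explicitly given piecewise-polynomial distribution functions. An $\epsilon_0$-optimal mechanism for a polytope market, and $\OPT$ to within $\epsilon_0$, can be computed in time polynomial in the input length and $B(1+|h|)/\epsilon_0$.
\end{proposition}

This running time is exponential in the length of $\epsilon_0$. Together with Lemma~\ref{lem:cover} and Theorem~\ref{thm:rents} below, it shows that computing $\OPT$ to binary accuracy in dimension six is complete for exponential time.

\section{Fractional Covers in Six-Dimensional Markets}\label{sec:cover}

\subsection{A Hard Covering Problem}

A \emph{succinct hypergraph} $H$ has vertices $0,\dots,N-1$, where $N=2^{n_0}$, and a set $E$ of ordered triples recognized by a Boolean circuit. A triple may repeat a vertex. We require that $E$ be closed under cyclic shifts and that vertices $0$ and $N-1$ lie in no edge.

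A \emph{signed cover} is a vector $U\in\mathbb R^N$ with $U_{i_1}+U_{i_2}+U_{i_3}\ge3$ for every edge. Its \emph{weight} is $\sum_i(U_i)_+$. Let $\cov(H)\le N$ be the least weight. It is attained by a vector in $[0,3]^N$ that vanishes on isolated vertices.

\begin{lemma}\label{lem:cover}
Let $\cL\in\EXP$. For each of (a) and (b), a polynomial-time algorithm maps an input string to a succinct hypergraph $H$ and numbers $\beta$ and $\epsilon\in(0,1)$ with the stated property.
\begin{enumerate}[nosep,label=(\alph*)]
\item $\cov(H)=\beta$ if the input is in $\cL$, and $\cov(H)>\beta+\epsilon$ otherwise.
\item $\cov(H)=\beta$, and the algorithm also outputs a vertex $i^*$. Every signed cover of weight at most $\beta+\epsilon$ has $|U_{i^*}-2|\le0.01$ if the input is in $\cL$, and $|U_{i^*}-1|\le0.01$ otherwise.
\end{enumerate}
\end{lemma}

It matters that $\epsilon$ has polynomially many bits, because a continuum of types can simulate $H$ only approximately. We obtain such a gap from the refereed games of \citet{feige}.

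\subsection{The Market Built from a Hypergraph}\label{sec:build}

We split the six creators into three pairs and write $c=(c^1,c^2,c^3)$ and $y=(y^1,y^2,y^3)$. The ratio of the two costs in a pair will name a vertex.

\paragraph{Addresses.}
Consider the polytope in variables $a_1,\dots,a_{n_0}$, with $a_0=0$, defined by
\begin{equation}\label{eq:ladder}
a_{k-1}\le a_k\le 2^k-1-a_{k-1}\qquad(k=1,\dots,n_0).
\end{equation}
Call a point \emph{pure} if one of the two bounds is tight for every $k$. By induction on $k$, every point is a convex combination of pure points, and $\alpha:=a_{n_0}$ takes each value $i\in\{0,\dots,N-1\}$ at exactly one pure point. At a pure point, $a_k^2-a_{k-1}^2=(2^k-1)(a_k-a_{k-1})$. Hence the linear form
\[
\hat\alpha:=\textstyle\sum_k(2^k-1)(a_k-a_{k-1})
\]
equals $i^2$ there. Moreover, for each $k$ one of the two slacks in \eqref{eq:ladder} is $0$ and the other lies in $[1,N]$. We read the two slacks as the two literals of the $k$-th bit of a code for $i$. This is a Gray code, so $i$ is easily computed from it.

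Take one copy of \eqref{eq:ladder} for each pair $j\in\{1,2,3\}$. By De Morgan's laws, $E$ is recognized by a circuit of $G$ binary AND and OR gates on the literals, where $G$ is polynomial. Give each gate a variable in $[0,1]$. Constrain an AND gate to be at most each input, and an OR gate to be at most the sum of its inputs. Let $o$ be the output variable. At pure addresses, the Boolean values of the gates are feasible.

\paragraph{Parameters.}
Let $\lambda=\epsilon/(C_1N^42^G)$, where $C_1$ is a sufficiently large absolute constant. For $\chi\in\{1,2\}$, set
\begin{gather*}
\sigma=\lambda^{12},\qquad \omega=\frac{\sigma}{100N},\qquad M=\sigma^3,\qquad \tau=\sigma^5,\qquad q=\sigma^7,\\
V=\frac{120\cdot3^6}{q^6\sigma^5},\qquad W=\chi\tau\lambda^{10},\qquad \kappa=\frac{27\,W}{19\,q^2\omega}.
\end{gather*}
All of these have polynomially many bits.

\paragraph{Plans.}
A \emph{production plan} consists of the address and gate variables, \emph{reliefs} $w_j\in[-6,3]$, variables $v_j\in[0,3]$, and quantities $y^j$, subject to
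\begin{equation}\label{eq:plan}
w_1+w_2+w_3\le3o,\qquad v_j\ge w_j,\qquad
y^j=(1-\tau w_j+M\hat\alpha_j)(1,1)-\frac{2M\alpha_j}{\omega}(1,-1).
\end{equation}
Its known cost is $\kappa(v_1+v_2+v_3)$. The \emph{fallback} has $y=0$ and known cost $V$.

The polytope $Q$ consists of all mixtures that put weight $\xi\in[0,1]$ on a production plan and weight $1-\xi$ on the fallback. To write it explicitly, store $w_j+6$ in place of $w_j$, multiply every constant term by $\xi$, and add a coordinate equal to $1-\xi$. With the prior $\mathcal F_q$, this is a six-dimensional polytope market of polynomial size. Denote its optimum by $\OPT_\chi$.

\subsection{Optimal Rents Are Optimal Covers}

Write a nonzero cost pair as $c^j=r_j(1+\omega t_j,\,1-\omega t_j)/2$, so that $r_j=|c^j|$. A production plan satisfies
\begin{equation}\label{eq:paircost}
c^j\cdot y^j=r_j\bigl(1-\tau w_j+M(\hat\alpha_j-2\alpha_jt_j)\bigr).
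\end{equation}
Without relief, the cheapest address is therefore the vertex nearest to $t_j$, and the union's private cost is
\[
\Psi_0(c)=\sum_{j}r_j\Bigl(1+M\min_{i\in\{0,\dots,N-1\}}(i^2-2it_j)\Bigr).
\]
Let $c(j,r,t)$ be the type whose $j$-th pair has coordinates $(r,t)$ and whose other costs are zero. For a mechanism with rent $u$, define
\[
\Phi(c)=\frac{u(c)-u(0)+\Psi_0(c)}{\tau|c|},\qquad
U_i(r)=\frac13\sum_{j=1}^3\Phi\bigl(c(j,r,i)\bigr).
\]

\begin{theorem}\label{thm:rents}
For every succinct hypergraph $H$ and $\epsilon\in(0,1)$, there is a number $J^*$, independent of $\chi$, such that the following hold.
\begin{enumerate}[nosep,label=(\roman*)]
\item $|\OPT_\chi-J^*-3W\cov(H)|\le\epsilon W/10$.
\item For every $\tau\sigma$-optimal mechanism and every $r\in[\lambda,3\lambda]$, the vector $U(r)+\lambda^2\one$ is a signed cover of weight at most $\cov(H)+\epsilon$.
\end{enumerate}
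\end{theorem}

The economics behind the theorem is as follows. Almost always the union has $c=0$ and takes the highest net price on the menu. The platform therefore caps that price slightly below $6$, and uses the expensive fallback when all six costs are close to $1$. Each marginal type names three vertices. If they form an edge, three units of relief keep some of these types away from the fallback, which is well worth their cost.

Relief attached to a vertex is, however, also taken by the much more common types that have only one expensive pair and name that vertex. Those types do not care about the other two addresses. The platform thus pays, at each vertex, for the largest relief that any edge assigns to it. Dividing three units along each edge so as to minimize this bill is the covering problem.

The main work is to rule out all other mechanisms, including those that vary the price, mix addresses, or mix in the fallback. We do so in Appendix~\ref{app:rents} by an inequality along rays from the origin, for which the shape of $g$ is chosen.

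\section{Conclusion and Discussion}

We have shown that the payment-minimizing mechanism against a creator union cannot be computed to binary accuracy in polynomial time, even with linear transferability, regular independent costs and six private parameters. Any exact multi-dimensional analogue of virtual costs must therefore restrict the prior or the technology further, or be expensive to evaluate.

Several questions remain. With one private cost, Myerson's argument reduces the allocation to a linear program. What happens in dimensions two to five? Our prior depends on the instance and puts most of its mass near the lowest cost. Does hardness persist for uniform costs? Finally, our technologies are designed for the reduction. It would be useful to know which patterns of data transferability admit an efficient exact solution.

\appendix

\section{Omitted Details in Section~\ref{sec:intro}}
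\subsection{Related Works}\label{app:related}

\paragraph{Complexity of Optimal Mechanisms.}
\citet{ddt} prove \#P-hardness for one additive buyer with independent two-point values. \citet{chen} give a conditional lower bound for a unit-demand buyer, and \citet{liu} prove \#P-hardness for i.i.d.\ additive values. These single-buyer results need a growing number of items, since with a fixed number and explicit finite supports the problem is a linear program of polynomial size. Hardness with few types is known for combinatorial valuations \citep{ddt,collina}, where it is inherited from a hard optimization problem over outcomes. In our model, optimizing any weighted combination of the types' costs over outcomes is a linear program.

\paragraph{Screening and the Organization of Suppliers.}
Polytope markets are a procurement form of the problem of \citet{rochet}, with a polyhedral cost. \citet{baron} and \citet{mookherjee} study how consolidating suppliers changes the buyer's payoff. We show that consolidation also changes the complexity of finding the best contract.

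\paragraph{Borrowed Tools.}
Integration along rays comes from \citet{armstrong}, and our bound on each ray is an ironing argument as in \citet{myerson}. The polytope \eqref{eq:ladder} is a deformed cube of the kind used to obtain large two-dimensional shadows \citep{gaertner} and small extended formulations by reflections \citep{bental,kaibel}. We write strategies in sequence form \citep{koller}. Complementary variables that turn linear constraints into covering constraints appear in \citet{trevisan}. Lemma~\ref{lem:nudge} is the discounting argument usually attributed to Nisan \citep{balcan,madarasz}.

\section{Omitted Details in Section~\ref{sec:model}}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $\cL\in\EXP$. We apply Lemma~\ref{lem:transfer} to the markets of Section~\ref{sec:build}, with $\epsilon_0=\tau\sigma/3$.

For (i), use Lemma~\ref{lem:cover}(a). Theorem~\ref{thm:rents}(i) gives
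\[
\Bigl|\frac{\OPT_2-\OPT_1}{3\tau\lambda^{10}}-\cov(H)\Bigr|\le\frac{\epsilon}{10}.
\]
Two calls determine the numerator to within $4\epsilon_0=\frac43\tau\lambda^{12}$. They therefore determine $\cov(H)$ to within $\epsilon/4$, which decides $\cL$.

For (ii), use Lemma~\ref{lem:cover}(b) and $\chi=1$. Put $\theta^j=c(j,1,i^*)$. Let $x^j\in\mathbb R^6$ be the first six quantities at the report $\hat c^{\,0}+(2\lambda\theta^j,0)$, and write $\hat u_j(r)=\hat u(\hat c^{\,0}+(r\theta^j,0))$. By IC,
\[
\hat u_j(2\lambda)-\hat u_j(3\lambda)\le\lambda\,x^j\cdot\theta^j\le\hat u_j(\lambda)-\hat u_j(2\lambda).
\]
Let $u$ be the rent of the $\tau\sigma$-optimal mechanism from Lemma~\ref{lem:transfer}(ii). Then $\hat u_j(r)$ is within $\epsilon_0$ of $u(0)-r\Psi_0(\theta^j)+\tau r\Phi(r\theta^j)$. Hence $S=\frac1{3\tau}\sum_j(\Psi_0(\theta^j)-x^j\cdot\theta^j)$ satisfies
\[
2U_{i^*}(2\lambda)-U_{i^*}(\lambda)-\sigma/\lambda\ \le\ S\ \le\ 3U_{i^*}(3\lambda)-2U_{i^*}(2\lambda)+\sigma/\lambda .
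\]
By Theorem~\ref{thm:rents}(ii), $S$ is within $0.1$ of $2$ if the input is in $\cL$, and within $0.1$ of $1$ otherwise. Errors of $\epsilon_0$ in the quantities change $S$ by at most $\sigma$. \qed

\subsection{Omitted Proofs in Section~\ref{sec:poly}}

A compact menu of options $(z,p)$ defines an IC mechanism, in which each type takes a favorite option and ties favor the platform. Call $T=p+h\cdot z$ the \emph{charge} of an option.

\begin{lemma}\label{lem:nudge}
Suppose that all charges lie in $[0,\bar T]$, and let $\eta\in(0,1)$. Raise each net price by $\eta(\bar T-T)+\eta^2$. Suppose that before the change, an option of charge $T$ gave some type a utility that was at least $-\eta^2$ and within $\eta^2$ of its best. After the change, this type has nonnegative utility and costs the platform at most $T+\eta(\bar T+2)$. Every utility changes by at most $\eta(\bar T+1)$.
\end{lemma}
\begin{proof}
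If the new choice had old charge $T'$, comparing the two options gives $\eta(T'-T)\le\eta^2$. Every price rises by between $\eta^2$ and $\eta\bar T+\eta^2$.
\end{proof}

In a polytope market, $u$ is non-increasing. After lowering all prices equally, we may assume that $u(\one)=0$. Then $0\le p\le DB$, so all charges are at most $C_0=B(D+|h|)$. A constant contract shows that $\OPT\le C_0$.

\subsubsection{Proof of Lemma~\ref{lem:transfer}}
\emph{The instance.} Create domains with zero demand and quantities $z_k,\bar z_k$ for $k\le n$. Consider the inequalities $z_k+\bar z_k\ge B$. Add the inequalities of $Q$, written as lower bounds, with $-z_k$ replaced by $\bar z_k-B$ in each negative term. All coefficients are now nonnegative. For each inequality with a positive right-hand side, create a domain with that demand, whose incoming transferabilities are the coefficients. The output of this domain's own creator acts as a slack.

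Give $z_k$, $\bar z_k$ and the slacks the nominal unit costs $L+h_k$, $L$ and $2L$. The actual costs are the nominal ones plus a vector $\tilde c$. Its first six coordinates follow $\mathcal F_q$ with the atom spread uniformly over $[0,\delta]$. The others are uniform on $[0,\delta]$, or zero in the variant with known costs. We can couple $\tilde c$ with $c\sim\mathcal F_q$ so that $\|\tilde c-(c,0)\|_\infty\le\delta$. The report $\hat c^{\,0}$ is the nominal vector plus $\delta/2$ in every random coordinate.

Put $C=nBL$. A feasible allocation has nominal cost $C+h\cdot z+L\phi$, where
\[
\phi=\sum_k(z_k+\bar z_k+s_k-B)+\sum_ks_k+2\sum(\text{other slacks}),
\]
and $s_k$ is the slack of $z_k+\bar z_k\ge B$. Every term is nonnegative. Define the net price as the payment minus the nominal cost. By IR it is nonnegative. The expected payment is $C+\E[p+h\cdot z+L\phi]$.

\emph{The constants.} Call an option \emph{good} if $\phi\le\phi_0$, where $\phi_0\le1$. A good option has all quantities at most $B+1$. Its vector $z$ violates each inequality of $Q$ by at most $\phi_0$ times one plus the $\ell_1$ norm of the row. We use Hoffman's bound: the distance to a nonempty rational polyhedron is at most $2^{\mathrm{poly}(\text{size})}$ times the largest violation \citep{hoffman,schrijver}. Choose, in this order,
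\begin{itemize}[nosep]
\item $\bar T=2C_0+2+K(B+1)$ and $\eta=\epsilon_0/(10(\bar T+2))$;
\item $\delta=2^{-K}\eta^2/(10K(B+1))$;
\item $\phi_0$ so that each good $z$ is within $\ell_1$ distance $\eta^2/(10(1+|h|))$ of $Q$;
\item $L$ so that $(C_0+2)/(L\phi_0)<(q\delta/6)^62^{-K}$, which is less than $\eta$.
\end{itemize}
All of these numbers have polynomially many bits.

\emph{From the market to the instance.} Take a market mechanism with $u(\one)=0$ and close its menu. Implement each plan with $\bar z=B\one-z$ and zero slacks, so that $\phi=0$. The option of $c$ satisfies the hypothesis of Lemma~\ref{lem:nudge} for the coupled type $\tilde c$. The optimal payment is therefore at most $C+\OPT+\epsilon_0$.

\emph{From the instance to the market.} Take any mechanism with expected payment $C+A$, where $A\le C_0+2$. This includes all $\epsilon_0$-optimal mechanisms. By Markov's inequality, the types whose option is not good have probability less than $(q\delta/6)^62^{-K}$. Hence every cube of side $\delta/2$ in the type space contains a type with a good option.

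Some type has rent at most $A$, so IC bounds the net price of every good option by $C_0+2+K(B+1)$. Move each good $z$ to a nearest point of $Q$, keep its net price, and take the closure. This gives a market menu with charges in $[0,\bar T]$. If $\|\tilde c-(c,0)\|_\infty\le\delta$, the utility of $\tilde c$ for a good option and the utility of $c$ for its image differ by at most $\eta^2/5$.

Every $c$ is this close to some type with a good option, so Lemma~\ref{lem:nudge} yields an IC and IR market mechanism. Under the coupling, $\tilde c$ has a good option except with probability $\eta$. The new mechanism thus costs at most $A+\eta^2+\eta(\bar T+2)+\eta(2\bar T+1)\le A+\epsilon_0$. This proves (i) and the optimality claim in (ii).

Finally, $u(c)$ is within $\epsilon_0$ of the rent of every type with a good option and $\|\tilde c-(c,0)\|_\infty\le\delta$. One such type lies coordinatewise below the report $\hat c^{\,0}+(c,0)$ and another lies above it. Since $\hat u$ is non-increasing, (ii) follows. \qed

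\subsubsection{Proof of Proposition~\ref{prop:grid}}
We may assume that $\epsilon_0<1$. Let $\eta=\epsilon_0/(2C_0+4)$, and round each cost up to a grid of mesh at most $\eta^2/(2DB)$. The rounded problem is an explicit linear program, with one plan and one price per grid point. Rounding changes the utility of each option by at most $\eta^2/2$. Lemma~\ref{lem:nudge} therefore converts a mechanism for either problem into one for the other, at an extra cost of at most $\epsilon_0/2$. \qed

\section{Omitted Details in Section~\ref{sec:cover}}

\subsection{Proof of Lemma~\ref{lem:cover}}

We use the following theorem of \citet{feige}. Every $\cL\in\EXP$ has a randomized polynomial-time referee who exchanges private messages with two competing provers. On inputs in $\cL$, the first prover has a randomized strategy that ensures acceptance with probability at least $2/3$. On other inputs, the second prover has one that holds this probability to at most $1/3$.

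After padding, the referee tosses $s$ coins $\sr$, and the two conversations are strings $\sa,\sfb\in\{0,1\}^{2s}$ in which question bits and answer bits alternate, starting with a question. Here $s$ is polynomial. Call $(\sfb,\sa,\sr)$ \emph{accepting} if, with these coins and answers, the referee asks these questions and accepts.

\emph{A linear system.} Introduce variables $X(\cdot)$ for strings of length at most $2s$, variables $Z(\cdot)$ for strings of length at most $5s$, and variables $P_0,\dots,P_{5s}$. Impose the following constraints.
\begin{itemize}[nosep]
\item $X\ge0$. For $\sa$ of length below $2s$, require $X(\sa0)=X(\sa1)=X(\sa)$ if the length is even, and $X(\sa0)+X(\sa1)=X(\sa)$ if it is odd.
\item For $\sfb$ of odd length below $2s$, require $Z(\sfb)\le Z(\sfb0)$ and $Z(\sfb)\le Z(\sfb1)$. For every other $\sfb$ of length below $5s$, require $Z(\sfb)\le Z(\sfb0)+Z(\sfb1)$.
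\item At full length, require $Z(\sfb\sa\sr)\le X(\sa)$ if the triple is accepting, and $Z(\sfb\sa\sr)\le0$ otherwise.
\item $P_0=X(\emptyset)$, $P_{k+1}=P_k+P_k$, and $Z(\emptyset)\ge P_{s-1}$.
\end{itemize}
The zero vector is always a solution. Write $z^*=P_{5s}$.

Suppose that the input is in $\cL$. Let $X(\sa)$ be $2^{-5s}$ times the probability that the first prover's strategy gives the answers in $\sa$ when asked its questions. Make $Z$ as large as possible by backward induction. This computes the second prover's best response, so $Z(\emptyset)\ge\frac232^sX(\emptyset)$. We obtain a solution with entries in $[0,1]$ and $z^*=1$.

Suppose that the input is not in $\cL$, and that every constraint holds up to an error $e$. Let $Y(\sfb)$ be the corresponding probabilities for the second prover's strategy. For $\sa$ of length $2s$, let $A(\sa)$ be the sum of $Y(\sfb)$ over all accepting triples $(\sfb,\sa,\sr)$. Adding the constraints on $Z$ with weights given by $Y$ yields
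\[
Z(\emptyset)\le\textstyle\sum_{\sa}A(\sa)X(\sa)+2^{O(s)}e .
\]
Extend $A$ to prefixes by summing over question bits and maximizing over answer bits. This computes the first prover's best response, so $0\le A(\emptyset)\le2^s/3$. Applying the constraints on $X$ level by level gives $\sum_\sa A(\sa)X(\sa)\le A(\emptyset)X(\emptyset)+2^{O(s)}e$. On the other hand, $Z(\emptyset)\ge2^{s-1}X(\emptyset)-2^{O(s)}e$ and $X(\emptyset)\ge-e$. Thus $|z^*|\le2^{O(s)}e$.

For (a), add the constraint $z^*-1\ge0$. For (b), take disjoint systems for $\cL$ and its complement, with distinguished variables $z^*$ and $z^{**}$, and add $z^*+z^{**}-1\ge0$. After equations are split into two inequalities, every constraint says that a sum of three terms is nonnegative. Each term is a variable, a negated variable, $0$ or $-1$, and the constraints can be recognized in polynomial time.

\emph{The hypergraph.} For each variable $z$, create vertices $z^+,z^-,z^0,z^1$ and the edges
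\[
(z^+,z^-,z^0),\quad(z^+,z^-,z^1),\quad(z^0,z^0,z^0),\quad(z^1,z^1,z^1).
\]
Add one vertex $\star$. Each constraint becomes an edge, in which $\pm z$ is represented by $z^\pm$, the term $0$ by a fixed vertex $z^0$, and the term $-1$ by $\star$. Close the edges under cyclic shifts and pad with isolated vertices. Let $\beta$ be four times the number of variables.

A solution with entries in $[0,1]$ gives a cover of weight $\beta$, namely $U_{z^\pm}=1\pm z$, $U_{z^0}=U_{z^1}=1$ and $U_\star=0$.

Conversely, in a signed cover, $U_{z^+}+U_{z^-}+U_{z^0}+U_{z^1}-4$ is the sum of the surpluses of the four edges above, with coefficients $\frac12,\frac12,\frac16,\frac16$. Hence $\cov(H)\ge\beta$. If the weight is at most $\beta+\epsilon$, then these surpluses are $O(\epsilon)$, $U_\star\le\epsilon$, and $U_{z^\pm}\ge-\epsilon$. The values $z=U_{z^+}-1$ then satisfy every constraint up to $O(\epsilon)$, and $z\le1+O(\epsilon)$. Taking $\epsilon=2^{-C_2s}$ for a large constant $C_2$, and $i^*=(z^*)^+$, proves both parts. \qed

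\subsection{Proof of Theorem~\ref{thm:rents}}\label{app:rents}

All implied constants are absolute and independent of $C_1$. Let $\Psi(c)$ be the minimum of $c\cdot y$ over production plans. It does not depend on $\chi$. By \eqref{eq:plan} and \eqref{eq:paircost}, every production plan has $y_k=1+O(\lambda\sigma)$, and
\begin{equation}\label{eq:psi}
\Psi(c)=(1+O(\lambda\sigma))|c|,\qquad \Psi_0(c)-3\tau|c|\le\Psi(c)\le\Psi_0(c).
\end{equation}
For $R$ in the interval $I=[6-2\sigma,\,6-\sigma/2]$, define
\[
J(R)=R+V\Pr[\Psi(c)>R],\qquad J^*=\inf_{R\in I}J(R).
\]
The event $\Psi(c)>6-\Delta$ lies between two simplices of side $\Delta+O(\lambda\sigma)$ at the corner $\one$, where the density is $(1+O(\sigma))(q/3)^6$. Therefore
\begin{equation}\label{eq:J}
J(6-\Delta)=6-\Delta+\frac{\Delta^6}{6\sigma^5}+O(\lambda\sigma).
\end{equation}

\subsubsection{Directions and Addresses}

A \emph{direction} is a vector $\theta>0$ with $|\theta|=1$. We describe it by the shares $\pi_j=|\theta^j|$ and the coordinates $t_j$. Its \emph{address} is the triple of vertices nearest to $t_1,t_2,t_3$. It is \emph{balanced} if $|\pi_j-\frac13|\le\sigma$ for all $j$. It is \emph{clear} if every $t_j$ is at distance at least $\sigma$ from $\{\frac12,\frac32,\dots,N-\frac32\}$.

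Let $d\theta$ be the uniform probability measure on directions. For $c=r\theta$ we have $dc=r^5\,dr\,d\theta/120$. Put $d\nu=(6/\sigma)^5d\theta$. Since $d\theta=120\prod_j(\omega\pi_j/2)\,d\pi_1d\pi_2\,dt$, on balanced directions
\begin{equation}\label{eq:nu}
d\nu\asymp N^{-3}\sigma^{-2}\,d\pi_1\,d\pi_2\,dt_1\,dt_2\,dt_3 .
\end{equation}

\begin{lemma}\label{lem:address}
If $\theta$ is balanced and clear with address $e$, then $\Psi(\theta)\ge\Psi_0(\theta)-\tau\one\{e\in E\}-18\tau\sigma$.
\end{lemma}
\begin{proof}
Take a production plan. Write its $j$-th address as a mixture of pure points, and let $\phi_j$ be the weight on points other than the $j$-th vertex $i$ of $e$. Since $\theta$ is clear, $(i'-t_j)^2-(i-t_j)^2\ge2\sigma$ for every vertex $i'\ne i$. By \eqref{eq:paircost},
\[
\theta\cdot y-\Psi_0(\theta)\ge\sum_j\pi_j(2M\sigma\phi_j-\tau w_j)\ge\frac{M\sigma}{2}\sum_j\phi_j-\tau o-18\tau\sigma .
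\]
If $e\in E$, use $o\le1$. Otherwise, every literal that is false at $e$ is at most $N\sum_j\phi_j$. Induction over the false gates gives $o\le2^GN\sum_j\phi_j$, and $\tau2^GN\le M\sigma/2$.
\end{proof}

We also need the distribution of the types $c(j,r,t)$ with both costs of pair $j$ positive. For $|t|\le N$, their density in $(r,t)$ is $(1+O(\sigma))q^2\omega\,g(r/2)^2r/2$, and $r$ ranges from $0$ to an endpoint in $[2-\sigma,2]$. Since $\int_0^2g(r/2)^2(r/2)\,dr=19/27$, the choice of $\kappa$ gives
\begin{equation}\label{eq:face}
\kappa\cdot(\text{density})=(1+O(\sigma))\,W\,\tilde g(r),
\end{equation}
where $\tilde g$ is a probability density on $[0,2]$ with $\tilde g(r)=O(r)$.

\subsubsection{A Mechanism from a Cover}

\begin{lemma}\label{lem:upper}
$\OPT_\chi\le J^*+3W\cov(H)+O(\tau\sigma)$.
\end{lemma}
\begin{proof}
Fix $R\in I$ and a minimum cover $U\in[0,3]^N$ with $U_0=U_{N-1}=0$. Offer the fallback at net price $0$. At net price $R$, offer every production plan with pure addresses $(i_1,i_2,i_3)$, reliefs $w_j\le U_{i_j}$, and $v_j=(w_j)_+$. The expected net price is at most $R$.

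\emph{The fallback.} Let $\Psi_U(c)\le\Psi_0(c)$ be the minimum of $c\cdot y$ over the offered production plans. The fallback is used only if $\Psi_U(c)>R$. The direction of such a type has $\max_k\theta_k\le1/(6-3\sigma)$, so it is balanced and has $|t_j|=O(N)$. By \eqref{eq:nu}, these directions have $\nu$-measure $O(1)$, and those that are not clear have measure $O(\sigma)$.

For every edge, the menu contains a plan with $w\ge0$ and $\sum_jw_j=3$. Lemma~\ref{lem:address} then gives $\Psi_U(\theta)-\Psi(\theta)\le21\tau\sigma$ on balanced clear directions. On all directions this difference is at most $3\tau$. The radii with $r\Psi(\theta)\le R<r\Psi_U(\theta)$ form an interval of length $O(\Psi_U(\theta)-\Psi(\theta))$, and $V$ times the prior is $O(1)\,dr\,d\nu$ there. The expected cost of the fallback is thus at most $V\Pr[\Psi(c)>R]+O(\tau\sigma)$.

\emph{The reliefs.} Types with at least three positive costs contribute $O(\kappa q^3)=O(\tau\sigma)$. Any other type has a pair with zero costs, which can absorb the relief $-6$ at no loss. In each of its nonzero pairs, it therefore chooses a vertex $i$ maximizing $\tau U_i-M(i-t_j)^2$ and takes $w_j=U_i$. By tie-breaking, its zero pairs have $v_j=0$.

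A pair with exactly one positive cost has $t_j=\pm1/\omega$. It chooses $0$ or $N-1$ and costs nothing. A pair with two positive costs chooses a vertex $i\notin\{0,N-1\}$ only if $|t_j-i|\le\frac12+\sigma$, because $\tau/M=\sigma^2$. By \eqref{eq:face}, the three pairs contribute at most $3W(1+O(\sigma))\cov(H)$. Finally, $WN\sigma\le\tau\sigma$.
\end{proof}

\subsubsection{An Inequality along Rays}

Fix any mechanism, and let $\xi(c)$ be the weight that its plan puts on production. Fix $R\in I$ with $R\ge u(0)$. For a direction $\theta$, put
\[
\ell=\Psi(\theta),\qquad r_0=R/\ell,\qquad \bar r=1/\max_k\theta_k .
\]
Let $\Theta_R$ be the set of directions with $r_0\le\bar r$. For $\theta\in\Theta_R$ and $0<r\le\bar r$, write $\xi(r)=\xi(r\theta)$ and define
\[
\zeta(r)=\frac{\theta\cdot y(r\theta)}{\ell},\qquad \bar\zeta=\min\{\zeta,1\},\qquad
m(r)=\Bigl(\frac r{r_0}\Bigr)^5\prod_{k=1}^6\frac{g(r\theta_k)}{g(r_0\theta_k)} .
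\]
By the definition of $\Psi$, we have $\xi\le\bar\zeta$. By IC, $u$ is convex and Lipschitz with subgradient $-y$. Hence $\zeta$ is non-increasing and
\begin{equation}\label{eq:env}
u(r\theta)=u(0)-\ell\int_0^r\zeta .
\end{equation}
Define the \emph{loss} of the ray by
\[
\Gamma(\theta)=\int_0^{\bar r}(\zeta-1)_+\,dr+\int_0^{\bar r}(\bar\zeta-\xi)\,m\,dr\ \ge\ 0 .
\]

\begin{lemma}\label{lem:ray}
$\displaystyle V\,\E\bigl[(1-\xi(c))\one\{c>0\}\bigr]\ge V\Pr[\Psi(c)>R]+\frac12\int_{\Theta_R}\bigl(R-u(0)+\Gamma(\theta)\bigr)\,d\nu$.
\end{lemma}
\begin{proof}
For $\theta\in\Theta_R$, the point $r_0\theta$ is within $O(\sigma)$ of $\one$. Thus $m(sr_0)=(1+O(\sigma))s^5(5-4s)^6$ for $s\le1$, which exceeds $8$ at $s=\frac12$ and at $s=\frac34$. The function $m$ is log-concave and $m(r_0)=1$. It follows that $m\ge8$ on $[r_0/2,3r_0/4]$, that $m\ge1$ on $[r_0/2,r_0]$, and that $m\le1$ beyond $r_0$. These three facts give
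\[
\int_0^am\le\int_0^{r_0}m+a-r_0\qquad\text{for all }a\in[0,\bar r].
\]
The non-increasing function $\bar\zeta$ is a mixture of indicators of intervals $[0,a]$. Therefore $\int\bar\zeta m\le\int_0^{r_0}m+\int\bar\zeta-r_0$. IR and \eqref{eq:env} give $\int\bar\zeta\le u(0)/\ell-\int(\zeta-1)_+$. Combining the two,
\[
\int_0^{\bar r}(1-\xi)\,m\ \ge\ \int_{r_0}^{\bar r}m+\frac{R-u(0)}{\ell}+\Gamma(\theta).
\]
On these rays, $V$ times the prior equals $m(r)\,dr\,d\nu$ times a factor $1+O(\sigma)$ that depends only on $\theta$. Integrate over $\Theta_R$ with this factor. Every type with $\Psi(c)>R$ is positive and lies on one of these rays, so the first term on the right contributes exactly $V\Pr[\Psi(c)>R]$. The other terms are nonnegative.
\end{proof}

\subsubsection{A Cover from a Mechanism}

Fix a $\tau\sigma$-optimal mechanism, let $A$ be its cost, and fix $r\in[\lambda,3\lambda]$.

\paragraph{Step 1: the highest net price lies in $I$.}
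Net prices are nonnegative, and IC for type $0$ shows that they are at most $u(0)$. Lemma~\ref{lem:upper} and \eqref{eq:J} with $\Delta=\sigma$ give $A\le6-0.8\sigma$. Since $A\ge(1-q)^6u(0)$, we get $u(0)\le6-\sigma/2$ and $\E[p]\ge u(0)-36q$.

Suppose that $u(0)<6-2\sigma$, and apply Lemma~\ref{lem:ray} with $R=6-2\sigma$. The set $\Theta_R$ contains the simplex $\{\max_k\theta_k\le1/(6-1.9\sigma)\}$, so $\nu(\Theta_R)\ge1.9^5>2$. Then $A\ge J(6-2\sigma)-36q>6$ by \eqref{eq:J}, a contradiction. From now on, $R=u(0)\in I$.

\paragraph{Step 2: the platform pays for rent at each vertex.}
Consider a type $c=c(j,r',t)$, and let $w_j,v_j$ belong to the production part of its plan. Its net price is at most $R$, so \eqref{eq:paircost} gives $u(c)\le R-\xi(\Psi_0(c)-\tau w_jr')$. Hence
\[
\Phi(c)\le\xi v_j+2(1-\xi)/\tau .
\]
Since $V\ge2\kappa/\tau$, the known cost of its plan is at least $\kappa\Phi(c)_+$.

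Convexity of $u$ makes $\Phi(c(j,r',t))$ non-decreasing in $r'$. It is also convex in $t\in[i-\frac12,i+\frac12]$, where $\Psi_0$ is affine. Integrate over these $t$ and over $r'\in[3\lambda,2-\sigma]$, using \eqref{eq:face} and Jensen's inequality. Summing over $i$ and $j$, these types contribute a known cost of at least $3W(1-O(\lambda^2))\sum_iU_i(r)_+$. They are disjoint from the types counted in Lemma~\ref{lem:ray}. Therefore
\begin{equation}\label{eq:lower}
A\ge J^*-36q+\frac12\int_{\Theta_R}\Gamma\,d\nu+3W(1-O(\lambda^2))\sum_iU_i(r)_+ .
\end{equation}
Comparing with Lemma~\ref{lem:upper}, and using $q\le\tau\sigma\le W\lambda^2$, we obtain
\begin{equation}\label{eq:small}
\sum_iU_i(r)_+\le\cov(H)+O(N\lambda^2),\qquad \int_{\Theta_R}\Gamma\,d\nu=O(WN).
\end{equation}

\paragraph{Step 3: every edge is covered.}
Let $e=(i_1,i_2,i_3)\in E$, and let $\theta_e$ be the direction with $\pi_j=\frac13$ and $t_j=i_j$. Consider the directions with $|\pi_j-\frac13|\le\sigma/100$ and $|t_j-i_j|\le\frac1{10}$ for all $j$. They satisfy $\theta_k\le(1+0.05\sigma)/6$ and $r_0\le6-0.4\sigma$, so they belong to $\Theta_R$. By \eqref{eq:nu}, they have measure $\Omega(N^{-3})$. By \eqref{eq:small}, one of them, $\theta$, has
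\[
\Gamma(\theta)=O(WN^4)=O(\tau\lambda^9).
\]
On this ray, $\zeta-\xi=(\zeta-1)_++(\bar\zeta-\xi)$, and $m(s)\ge(s/6)^5$ for $s\le r_0$. Hence some $s\in[\lambda/4,\lambda/2]$ has
\[
0\le\zeta(s)-\xi(s)=O(\Gamma(\theta)\lambda^{-6})=O(\tau\lambda^3).
\]
Let $y$, $p$ and $\xi$ describe the option of the type $s\theta$. By \eqref{eq:env},
\begin{equation}\label{eq:price}
p=u(s\theta)+s\ell\zeta(s)\ge R-\ell\,\Gamma(\theta)-\ell s(1-\xi).
\end{equation}

We next show that this option is also attractive in the direction $\theta_e$. The direction $\theta'=2\theta-\theta_e$ is balanced and has $|t'_j-i_j|\le\frac14$, so it is clear with address $e$. The function $\Lambda=\Psi_0-\tau$ is affine on directions with address $e$. Lemma~\ref{lem:address} gives $\Psi(\theta')\ge\Lambda(\theta')-18\tau\sigma$. The plan with address $e$ and $w=(1,1,1)$ gives $\Psi(\theta)\le\Lambda(\theta)$. Thus
\begin{equation}\label{eq:reflect}
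\theta_e\cdot y=2\,\theta\cdot y-\theta'\cdot y\le2\zeta(s)\Psi(\theta)-\xi\Psi(\theta')\le\xi\Lambda(\theta_e)+O(\tau\lambda^3).
\end{equation}
The type $r\theta_e$ can take this option. By \eqref{eq:price} and \eqref{eq:reflect},
\[
u(r\theta_e)\ge R-r\Lambda(\theta_e)+(1-\xi)\bigl(r\Lambda(\theta_e)-\ell s\bigr)-O(\tau\lambda^4).
\]
The term containing $1-\xi$ is nonnegative, because $r\ge2s$ and both $\Lambda(\theta_e)$ and $\ell$ are close to $1$. Hence $\Phi(r\theta_e)\ge1-O(\lambda^3)$.

Now $r\theta_e$ is the average of the three types $c(j,r,i_j)$, and $\Psi_0(r\theta_e)$ is the average of their values of $\Psi_0$. Convexity of $u$ gives
\[
\frac13\sum_{j}\Phi\bigl(c(j,r,i_j)\bigr)\ge1-O(\lambda^3).
\]
Adding this inequality over the three cyclic shifts of $e$ yields $U_{i_1}(r)+U_{i_2}(r)+U_{i_3}(r)\ge3-O(\lambda^3)$.

\paragraph{Step 4: conclusion.}
By Step 3, $U(r)+\lambda^2\one$ is a signed cover. By \eqref{eq:small}, its weight is at most $\cov(H)+O(N\lambda^2)\le\cov(H)+\epsilon$. This proves (ii).

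Being a signed cover, it also satisfies $\sum_iU_i(r)_+\ge\cov(H)-N\lambda^2$. Substituting into \eqref{eq:lower} gives
\[
\OPT_\chi\ge A-\tau\sigma\ge J^*+3W\cov(H)-O(WN\lambda^2).
\]
Together with Lemma~\ref{lem:upper}, this proves (i). \qed

\end{document}
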